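# Exact Truthfulness from Value Queries: The Case of Coverage Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex rounding gives truthful-in-expectation combinatorial auctions with the optimal ratio $1-1/e$ for coverage valuations. However, it needs the exact expected value of a random bundle. With ordinary value queries, only an approximately truthful version has been known. We give an exactly truthful-in-expectation $(1-1/e)$-approximation that uses value queries alone and runs in expected polynomial time. It applies to all matroid rank sum valuations, to public projects, and even to oracles that return only unbiased estimates of values. We build on the observation of Karimi, Lucic, Hassani and Krause that a concave relaxation which is linear in the objective can be optimized from samples and then rounded. Our main tool turns the approximate output of stochastic gradient ascent into exact draws from the unknown maximizer.

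## 1 Introduction

A combinatorial auction divides $m$ items among $n$ bidders so as to maximize their total value. The valuations are private, so the mechanism should make honest reporting optimal. For submodular valuations given by value queries this requirement is very costly: no efficient truthful-in-expectation mechanism beats the ratio $m^{-\gamma}$, for some constant $\gamma>0$ [14]. Coverage valuations, and more generally *matroid rank sums*, behave much better. For these, Dughmi, Roughgarden and Yan [13] obtained a truthful-in-expectation $(1-1/e)$-approximation, and no better constant is possible unless $\mathrm{P=NP}$ [19].

Their mechanism needs *lottery-value queries*, which return the exact expected value of a random bundle. These are easy to answer for an explicitly listed coverage function. Many coverage functions, however, have an exponentially large universe. An example is an advertiser who values a set of seed nodes by its expected influence in a network. Here even the value of one fixed set is #P-hard to compute [7], although it is easy to simulate.

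Two kinds of mechanisms are known for value queries: (i) exactly truthful ones, which lose a factor of about $\sqrt m$ [9, 22], and (ii) the $(1-1/e-\varepsilon)$-approximation of Dughmi, Roughgarden, Vondrák and Yan [12], which is only approximately truthful. To our knowledge, it has remained open since 2011 whether exact truthfulness is compatible with any constant ratio in this model.

Our starting point is the stochastic submodular maximization framework of Karimi et al. [17]. They use a concave relaxation that depends linearly on the set function, so that samples of the function give unbiased gradients. Their rounding step never evaluates the function. The obstacle for us is that stochastic gradient ascent only approaches the optimum, whereas truthfulness needs the optimum itself. However, rounding requires only *random draws* from the fractional solution, and we show that these can be generated exactly. We (i) find a nearby point by stochastic gradient ascent, (ii) remove its bias with a branching process, (iii) cancel the unsuccessful runs with a signed weight, and (iv) convert the resulting expectations into probabilities.

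**Our contributions.** We give (i) an exact sampler for the maximizer of a stochastic concave program, (ii) a truthful-in-expectation $(1-1/e)$-approximation for combinatorial auctions with matroid rank sum valuations, using an expected polynomial number of value queries or noisy value queries, and (iii) the same result for public projects. We also show that (iv) with noisy queries, mechanisms of this type cannot have a worst-case bound on the number of queries.

## 2 Background and problem formulation

A valuation $v:2^{[m]}\to\mathbb R_+$ is a *matroid rank sum* (MRS) if it is a nonnegative combination of matroid rank functions. Such functions are monotone and submodular, and the class is closed under expectations. Matroids of rank one give the *weighted coverage functions*
$$v(S)=\sum_u w(u)\,\mathbb I(S\cap P_u\ne\emptyset),\qquad w(u)\ge0,\quad P_u\subseteq[m].$$

The multilinear extension $F(z)$ is the expected value of a set that contains each $j$ independently with probability $z_j$. A lottery-value query returns $F(z)$. Answering one exactly can take $2^m-1$ value queries. Indeed, the indicators above span all set functions that vanish at $\emptyset$. In the interior of the coverage cone, one can therefore perturb the value of any single nonempty set.

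**Problem formulation.** Bidder $i$ reports an MRS valuation $v_i$ through a *stochastic oracle*. This consists of a number $b_i\le\kappa\,v_i([m])$ and a procedure that, given $S$, returns an independent random number in $[0,b_i]$ with mean $v_i(S)$. The parameter $\kappa\ge1$ is known. A value oracle is the special case with deterministic answers, $b_i=v_i([m])$ and $\kappa=1$.

A mechanism returns a random outcome and payments. It is *truthful in expectation* if, for any reports of the others, no report gives a bidder a higher expected value minus payment than her true valuation does. An allocation rule is *maximal in distributional range* (MIDR) [8] if it samples from a lottery that maximizes expected reported welfare over a family fixed in advance.

Running times count operations on real numbers, including elementary functions and uniform random draws. The bounds on oracle calls do not depend on this convention. Appendix G discusses finite precision.

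We use the following *linear Bernoulli factory* of Huber [15]. Given $C>1$, a slack $\sigma\in(0,1)$ and a coin of unknown bias $p\le(1-\sigma)/C$, it produces a flip of bias exactly $Cp$. Its expected number of flips and operations is $O(C/\sigma)$.

**Further related work.** A coverage function with a polynomial-size universe can be reconstructed from value queries [6], after which [13] applies. This does not handle large universes, general MRS valuations or noise. Bernoulli factories [18] were brought to mechanism design by Dughmi, Hartline, Kleinberg and Niazadeh [11], who obtained exact *Bayesian* incentive compatibility. We use their Bernoulli race. Multilevel methods give unbiased or nearly unbiased estimates of optimizers [5, 2]. An unbiased estimate need not be a valid probability, and in general it cannot be converted into one [16]. Our sampler draws on three classical Monte Carlo devices: Poisson product estimators [4], branching representations of nonlinear equations [21], and signed weights [20].

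## 3 Exact Stochastic Optimization

**Concave extensions of coverage functions.** Karimi et al. compare each term of $F$ with $\min\{1,\theta\}$, where $\theta=\sum_{j\in P_u}x_j$, by passing through $1-e^{-\theta}$. We work with this intermediate function. It is also concave, and it is exactly the value of a lottery. The following facts are due to [13] and [10]. All lemmas are proved in the appendix.

**Lemma 1.** *Let $v$ be an MRS valuation.*

*(a) The function $G(x)=F(1-e^{-x_1},\dots,1-e^{-x_m})$ is concave on $\mathbb R_+^m$, and $0\le\partial_jG\le v([m])$.*

*(b) The expected value of the set formed by $k$ independent draws from a distribution $x$ on $[m]$ is concave in $x$.*

**The class of regular programs.** Let $\mathcal P$ be a product of $M$ probability simplices, called *blocks*, each on $N\ge2$ letters. Thus $x_{ij}\ge0$ and $\sum_{i=1}^Nx_{ij}=1$ for each $j\in[M]$. Let $\mathcal P_\eta$ be the subset where every $x_{ij}\ge\eta$. We take derivatives and norms in the $d=M(N-1)$ coordinates with $i<N$.

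Let $(D_x)_{x\in\mathcal P}$ be a known continuous family of distributions on a finite set $\Omega$. Let $f:\Omega\to[0,1]$ be unknown, and suppose that for any $\omega$ we can flip an *$f$-coin*, of bias $f(\omega)$. The objective is
$$\Phi(x)=\sum_\omega D_x(\omega)f(\omega),$$
which is linear in $f$. For an integer $K\ge2MN$ and $\eta\ge12N/K$, we call the program *$(K,\eta)$-regular* if the following hold.

- **(R1)** $\Phi(x)+\|x\|_2^2/(2K)$ is concave on $\mathcal P$, and the maximizer $x^*$ of $\Phi$ lies in $\mathcal P_\eta$.
- **(R2)** For $y\in\mathcal P_\eta$ and $\omega\in\Omega$, we have $D_y(\omega)>0$. The ratio $L_\omega(u)=D_{y+u}(\omega)/D_y(\omega)$ extends holomorphically to the complex polydisc $\|u\|_\infty\le6/K$, where $|L_\omega|\le3$.
- **(R3)** In time $\mathrm{poly}(K)$ one can sample $\omega\sim D_y$ and write $L_\omega$ as a formula in sums, products, exponentials and square roots of positive quantities.

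For real $u$ with $\|u\|_\infty\le6/K$, every entry of $y+u$, including those with $i=N$, is at least $\eta/2$.

Fix $y\in\mathcal P_\eta$. Draw $\omega\sim D_y$ and an $f$-coin $\beta\in\{0,1\}$ for it. Then $\mathbb E[\beta L_\omega(u)]=\Phi(y+u)$, so one flip gives an unbiased estimate of every derivative. For $q\ge0$ define the random $q$-linear map
$$A_q=\frac{\beta}{q!}\,\mathrm D^q\nabla L_\omega(0).$$

**Lemma 2.** *We always have $\|A_q[u_1,\dots,u_q]\|_\infty\le K^{q+1}\prod_l\|u_l\|_\infty$. For $\|u\|_\infty<1/K$,*
$$\nabla\Phi(y+u)=\sum_{q\ge0}(\mathbb EA_q)[u,\dots,u].\tag{1}$$
*The map $A_q$ can be evaluated in $4^q\,\mathrm{poly}(q,K)$ operations.*

**Finding a pilot by stochastic gradient ascent.** Set
$$r=\frac1{128K^5},\qquad \delta=\frac r{5K^2}.$$
A *pilot* is a pair $(y,\hat H)$, where $y\in\mathcal P_\eta$ and $\hat H\succeq I/(2K)$ is a symmetric matrix with entries in $[-K^2,K^2]$. Its *residual* is
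$$\mu=\bigl(\nabla\Phi(y),\ \hat H+\nabla^2\Phi(y)\bigr)\in\mathbb R^{d+d^2}.$$
The vector $Y=(A_0,\hat H+A_1)$ has mean $\mu$ and entries in $[-2K^2,2K^2]$.

**Lemma 3.** *With $O(K^{42})$ flips one can compute a pilot that satisfies $\|\mu\|_2^2\le\delta^2/2$ with probability at least $1/2$.*

**Estimators with deterministic bounds.** An average of many copies of $Y$ is usually small, but we need an estimate that is always small. We also need a way to discard bad pilots, which no finite test can identify with certainty. The next lemma serves both purposes. It uses the Parzen window
$$\chi(s)=\begin{cases}1-6s^2+6|s|^3,&|s|\le\frac12,\\ 2(1-|s|)^3,&\frac12\le|s|\le1,\\0,&|s|\ge1.\end{cases}$$
Note that $0\le\chi\le1$, and that $\chi\ge1/4$ on $[-\frac12,\frac12]$.

**Lemma 4.** *Let $V\in[-B,B]$ have unknown mean $\nu$, and let $0<\tau\le B$. From an expected $O(B^2/\tau^2)$ independent copies of $V$ one can generate*

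*(a) a variable $Z$ with $|Z|\le4\tau$ always, and with $\mathbb EZ=\nu$ whenever $|\nu|\le\tau$;*

*(b) a variable $W$ with $|W|\le3$ always, and with $\mathbb EW=\chi(\nu/\tau)$.*

**Removing the bias.** Fix a pilot. Apply Lemma 4(a) with $\tau=\delta$ to each entry of $A_0$ and of $\hat H+A_1$. Call the resulting vector and matrix $\tilde A_0$ and $\tilde A_1$. For $q\ge2$ put $\tilde A_q=A_q$. The recursive procedure CORRECT is as follows.

1. Draw $q\ge0$ with probability $p_q=\frac78\,8^{-q}$.
2. Draw $\tilde A_q$, and obtain $U_1,\dots,U_q$ from $q$ recursive calls, all independently.
3. Return $U=p_q^{-1}\hat H^{-1}\tilde A_q[U_1,\dots,U_q]$.

**Lemma 5.** *For every pilot, CORRECT runs in expected time $\mathrm{poly}(K)$, uses an expected $O(K^{20})$ flips, and satisfies $\|U\|_\infty\le r$. If $\|\mu\|_\infty\le\delta$, then $y+\mathbb EU=x^*$.*

**Cancelling bad pilots.** For independent copies $Y,Y'$, the product $\langle Y,Y'\rangle$ has mean $\|\mu\|_2^2$ and absolute value at most $4K^6$. Lemma 4(b) with $\tau=\delta^2$ therefore gives a weight $W$ with mean $\chi(\|\mu\|_2^2/\delta^2)$, using an expected $O(K^{40})$ flips.

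A *signed sample* is a pair $(W,X)$ obtained by computing a fresh pilot and then drawing $W$ and $X=y+U$ independently. Note that $X\in\mathcal P$. For each pilot, either the conditional mean of $W$ is zero, or $\|\mu\|_2<\delta$ and the conditional mean of $X$ is $x^*$. Hence
$$\mathbb E[WX_{ij}]=a\,x^*_{ij}\quad\text{for all }i,j,\qquad\text{where } a=\mathbb E\,\chi(\|\mu\|_2^2/\delta^2).\tag{2}$$
Lemma 3 gives $a\ge1/8$. We do not know $a$, but it is the same for all letters, so rejection sampling removes it.

> **Algorithm 1.** Exact sampling from block $j$ of $x^*$
>
> 1. Choose $i\in[N]$ uniformly.
> 2. Consider the coin that draws a fresh signed sample and shows heads with probability $\frac12-\frac16WX_{ij}$.
> 3. Apply the linear factory to this coin, with $C=2$ and slack $\eta/24$.
> 4. If the result is tails, return $i$. Otherwise go to step 1.

By (2), twice the bias of the coin is $1-ax_{ij}^*/3\le1-\eta/24$, so the factory applies. One round returns $i$ with probability $ax^*_{ij}/(3N)$. The output thus has the required law, and the expected number of rounds is at most $24N$.

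Each round uses an expected $O(1/\eta)$ signed samples, which gives $O(K)$ in total. Signed samples and their costs are i.i.d., so Wald's identity bounds the total cost. We have proved the following.

**Theorem 6.** *For a $(K,\eta)$-regular program, Algorithm 1 returns each letter $i$ with probability exactly $x^*_{ij}$. It uses an expected $O(K^{43})$ flips of $f$-coins and runs in expected time $\mathrm{poly}(K)$.*

**Remark.** We have not optimized the exponent, and we do not claim that the algorithm is practical.

**Comparison to fixed sample sizes.** The mechanism of [13] also runs in expected polynomial time, whereas ordinary stochastic gradient ascent fixes its number of samples in advance. With noisy oracles, a random stopping time is unavoidable for MIDR rules.

**Proposition 7.** *Consider auctions with $m=n$ items, coverage valuations and stochastic oracles with $\kappa=2$. If an MIDR allocation rule has a finite worst-case bound on its number of oracle calls, then its approximation ratio is at most $1/n$.*

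## 4 Applications

Fix $\varepsilon\in(0,\frac12]$ and write $\alpha_n=1-(1-1/n)^n$. For each problem we define a base lottery $E_x$ and a fallback lottery $E^\circ$.

**Combinatorial auctions.** Assume $n\ge2$, since a single bidder can simply receive everything. Take $N=n$ and $M=m$, and define $c$ by $n(1-e^{-c/n})=1-\varepsilon$. Then $c\le2\ln2<2$.

In $E_x$, each item $j$ independently goes to bidder $i$ with probability $1-e^{-cx_{ij}}$, and otherwise remains unsold. By Jensen's inequality these probabilities sum to at most $1-\varepsilon$. This is the Poisson rounding of [13] with a modified rate. The expected welfare is $\sum_iG_i(cx_{i1},\dots,cx_{im})$, which is concave by Lemma 1(a). The fallback $E^\circ$ gives all items to a uniformly random bidder.

**Public projects.** Here the outcome is one set $S\subseteq[m]$ with $|S|\le k$, and the welfare is $\sum_iv_i(S)$. Assume $m\ge2$ and $1\le k\le m$, and take $N=m$ and $M=1$. Following [10], $E_x$ makes $k$ independent draws from $x$. The expected welfare is concave by Lemma 1(b). The fallback $E^\circ$ selects one uniformly random project.

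**The range.** In both problems, put $R(x)=\frac1{MN}\sum_{i,j}\sqrt{x_{ij}}$. Let $D_x$ run $E_x$ with probability $1-\varepsilon$, run $E^\circ$ with probability $\varepsilon R(x)$, and otherwise return the empty outcome. The idea of adding curvature through a fallback lottery comes from [13]. We use square roots because they keep the optimum away from the boundary.

An element of $\Omega$ records the branch taken and the choices made within it. Let $f$ be the welfare of the resulting outcome divided by $b=\sum_ib_i$. To flip an $f$-coin, call each oracle once and use the sum of the answers, divided by $b$, as the bias. If $b=0$, all valuations vanish, and we use a fixed $D_x$ and charge nothing.

**Lemma 8.** *Both programs are $(K,\eta)$-regular, for explicit parameters with $K=\mathrm{poly}(n,m,\kappa,1/\varepsilon)$.*

**Rounding from draws.** Algorithm 1 supplies independent letters from each block of $x^*$. These suffice to sample $D_{x^*}$ exactly.

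- *Public projects.* The base lottery consists of $k$ such letters.
- *Auctions.* Draw a Poisson($c$) number of letters from block $j$. Letter $i$ appears with probability $z_i=1-e^{-cx^*_{ij}}$, which gives a $z_i$-coin. Choosing $i$ uniformly gives a coin of bias $\frac1n\sum_iz_i$. The linear factory with $C=n$ and slack $\varepsilon$ then decides whether item $j$ is sold. If it is, repeatedly choose a uniform $i$ and flip its coin, and give the item to the first bidder whose coin shows heads. Concavity gives $\sum_iz_i\ge1-e^{-c}\ge1/4$, so this takes at most $4n$ rounds on average.
- *The fallback.* Choose $(i,j)$ uniformly and draw letters from block $j$ until $i$ appears. If $t$ other letters came first, accept with probability $\binom{2t}t4^{-t}$ (compare [24]). Since $\sum_tx(1-x)^t\binom{2t}t4^{-t}=\sqrt x$, we accept with probability $R(x^*)$. This takes at most $1/\eta$ letters on average.

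The family $(D_x)$ does not depend on the reports, so this allocation rule is MIDR.

**Payments.** We estimate a payment integral at a random point, as in [1, 3]. Let $o$ be the chosen outcome. For bidder $i$, draw $t$ uniformly from $(0,1)$. Run the allocation rule again with her answers and $b_i$ multiplied by $t$, and call the result $o'$. Charge her the oracle's answer for $o$ minus its answer for $o'$.

Write $v_{-i}=\sum_{l\ne i}v_l$, extend valuations linearly to lotteries, and let
$$\Psi(t)=\max_{x\in\mathcal P}\,(tv_i+v_{-i})(D_x),$$
with maximizer $x(t)$. The function $\Psi$ is convex, and $v_i(D_{x(t)})$ is a subgradient at $t$. The expected payment is therefore
$$v_i(D_{x^*})-\bigl(\Psi(1)-\Psi(0)\bigr)=\Psi(0)-v_{-i}(D_{x^*})\ \ge\ 0.$$
If her true valuation is $\bar v_i$, her expected utility is $(\bar v_i+v_{-i})(D_{x^*})-\Psi(0)$. The second term does not depend on her report, and reporting $\bar v_i$ maximizes the first. With a value oracle, a truthful bidder's realized utility is $v_i(o')\ge0$.

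**Approximation ratio.** If a random subset of $O$ contains each element with probability $p$, then its expected value is at least $p\,v(O)$. To see this, order $O$ and use submodularity to bound each element's marginal value from below by its marginal value along that order.

For auctions, take $x$ to be the indicator of an optimal allocation of all items. Then $E_x$ has welfare at least $(1-e^{-c})\mathrm{OPT}$. Concavity of $z\mapsto1-(1-z/n)^n$ gives $1-e^{-c}\ge(1-\varepsilon)\alpha_n$. For public projects, take $x$ uniform on an optimal set of size $k$, which gives welfare at least $\alpha_k\mathrm{OPT}$. Passing to $D_x$ loses at most a further factor $1-\varepsilon$, and $x^*$ is at least as good as $x$.

Finally, $(1-1/n)^n\le e^{-1-1/(2n)}$ implies $\alpha_n\ge1-1/e+1/(9n)$. Together, these arguments prove our main result.

**Theorem 9.** *For MRS valuations given by stochastic oracles, and any $\varepsilon\in(0,\frac12]$, there are truthful-in-expectation mechanisms with expected welfare at least*

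- *$(1-\varepsilon)^2\bigl(1-(1-1/n)^n\bigr)\mathrm{OPT}$ for combinatorial auctions, and*
- *$(1-\varepsilon)\bigl(1-(1-1/k)^k\bigr)\mathrm{OPT}$ for public projects.*

*Their expected number of oracle calls and expected running time are $\mathrm{poly}(n,m,\kappa,1/\varepsilon)$. Expected payments and the expected utilities of truthful bidders are nonnegative. Taking $\varepsilon=1/(18n)$ and $\varepsilon=1/(18k)$, respectively, gives ratio at least $1-1/e$. For value oracles, $\kappa=1$ and a truthful bidder's utility is nonnegative on every run.*

**Influence maximization and facility location.** Karimi et al. [17] express both objectives as expectations of coverage functions. One simulated cascade therefore gives a stochastic oracle for the number of influenced nodes, with $\kappa$ at most the number of nodes. Theorem 9 then sells seed nodes truthfully to advertisers who each have their own independent cascade model, although their valuations are #P-hard to evaluate. Likewise, one sampled customer gives a stochastic oracle for facility location with bounded utilities.

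## A Proof of Lemma 1

By linearity, assume that $v$ is a matroid rank function. For $S\subseteq[m]$ let
$$\mathcal H^S_{jl}=v(S+j+l)-v(S+j)-v(S+l)+v(S).$$
This entry is $-1$ if $j$ and $l$ are equal or parallel non-loops in the contraction by $S$, and it is $0$ otherwise. So $-\mathcal H^S$ is a direct sum of all-ones blocks and a zero block, and $\mathcal H^S\preceq0$.

(a) Let $S$ contain each $j$ independently with probability $1-e^{-x_j}$. Differentiation gives $\partial_jG=\mathbb E[v(S+j)-v(S)]$, which lies in $[0,v([m])]$. This derivative formula holds for any set function. Applying it twice gives $\nabla^2G=\mathbb E\,\mathcal H^S\preceq0$.

(b) For $k=1$ the function is linear. Otherwise let $S$ consist of $k-2$ draws from $x$. The second derivative along a direction $u$ with $\sum_ju_j=0$ is
$$k(k-1)\,\mathbb E\sum_{j,l}u_ju_l\,v(S+j+l)=k(k-1)\,\mathbb E[u^\top\mathcal H^Su]\le0.\qquad\blacksquare$$

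## B Proof of Lemmas 2 and 3

**Lemma 2.** By (R2) and Cauchy's estimate, each first partial derivative $\partial_sL_\omega$ has modulus at most $K$ on the polydisc of radius $3/K$. This settles $q=0$.

For $q\ge1$ and $\|u_l\|_\infty\le1$, apply Cauchy's estimate to $\partial_sL_\omega(\sum_lt_lu_l)$ on $|t_l|\le3/(Kq)$. Its mixed derivative in $t_1,\dots,t_q$ at zero has modulus at most $K(Kq/3)^q$. The bound follows from $q^q\le3^qq!$.

Equation (1) is the Taylor series of $\nabla\,\mathbb E[\beta L_\omega(u)]$, where the expectation is a finite sum.

Coordinate $s$ of $\mathrm D^q\nabla L_\omega(0)[u_1,\dots,u_q]$ is the coefficient of $t_0t_1\cdots t_q$ in $L_\omega(t_0e_s+\sum_lt_lu_l)$. We compute it by evaluating the formula modulo $t_0^2,\dots,t_q^2$. A product in this ring costs $O(4^q)$ operations, and an exponential or square root takes $O(q+1)$ products. $\blacksquare$

**Lemma 3.** Let $T=144K^{14}/\delta^4=O(K^{42})$. Run $T$ steps of projected stochastic gradient ascent on $\mathcal P_\eta$, with gradient estimates $A_0$ and step size $1/(K\sqrt T)$. Each projection takes one sort per block. Let $y$ be the average iterate.

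The domain has diameter at most $\sqrt d$, and $\|A_0\|_2\le K\sqrt d$. The standard guarantee [23] bounds the expected error by the product of these two numbers divided by $\sqrt T$. Thus $\Phi(x^*)-\mathbb E\Phi(y)\le K^2/\sqrt T$, and (R1) gives $\mathbb E\|y-x^*\|_2^2\le2K^3/\sqrt T$.

By Lemma 2 and symmetry, the Hessian of $\Phi$ has spectral norm at most $K^2$ on $\mathcal P_\eta$. Since $\nabla\Phi(x^*)=0$, we obtain $\mathbb E\|\nabla\Phi(y)\|_2^2\le2K^7/\sqrt T$.

Let $\hat H$ be the average of $T$ fresh copies of $-A_1$ at $y$. Its expected squared Frobenius error is at most $d^2K^4/T\le K^6/T$. Hence
$$\mathbb E\|\mu\|_2^2\le3K^7/\sqrt T=\delta^2/4.$$
By Markov's inequality, $\|\mu\|_2^2\le\delta^2/2$ with probability at least $1/2$. On this event, $\hat H\succeq(1/K-\delta)I\succeq I/(2K)$. Whenever $\hat H\succeq I/(2K)$ fails, replace $\hat H$ by $I$. The output is then always a pilot, and the good event is unaffected. $\blacksquare$

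## C Proof of Lemma 4

Rescale so that $B=1$. For real $\xi$, draw $J\sim\mathrm{Poisson}(\xi^2+1)$ and set
$$Q_\xi=e\prod_{t=1}^J\frac{\xi^2+\mathrm i\,\xi V_t}{\xi^2+1}.\tag{3}$$
Each factor has modulus at most one, because $\xi^4+\xi^2\le(\xi^2+1)^2$. So $|Q_\xi|\le e$. The Poisson generating function gives
$$\mathbb EQ_\xi=e\cdot\exp\bigl(\xi^2+\mathrm i\xi\nu-\xi^2-1\bigr)=e^{\mathrm i\xi\nu}.$$

Now let $h(t)=\sum_lc_le^{\mathrm i\xi_lt}$ be real-valued, with $\Lambda=\sum_l|c_l|<\infty$. Choose $l$ with probability $|c_l|/\Lambda$ and return $\Lambda\,\mathrm{Re}(Q_{\xi_l}c_l/|c_l|)$. This variable has mean $h(\nu)$ and absolute value at most $e\Lambda$. On average it uses $1+\sum_l|c_l|\xi_l^2/\Lambda$ copies of $V$.

It remains to choose $h$. Write $\operatorname{sinc}z=(\sin z)/z$.

(a) Let $S$ be the sum of two independent uniform variables on $[-\frac14,\frac14]$, and let $\phi(t)=\mathbb E\arcsin(\sin(t+S))$. Since $1+\frac12<\frac\pi2$, we have $\phi(t)=t$ on $[-1,1]$. The Fourier series of the triangle wave gives
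$$\phi(t)=\sum_{l\ge1\text{ odd}}g_l\sin(lt),\qquad g_l=\frac{4\sin(l\pi/2)}{\pi l^2}\operatorname{sinc}^2(l/4).$$
Therefore
$$\sum_l|g_l|=\phi(\pi/2)=\frac\pi2-\mathbb E|S|=\frac\pi2-\frac16<\frac4e.$$
Also $\sum_l|g_l|l^2<\infty$, since $|g_l|=O(l^{-4})$. Taking $h(t)=\tau\phi(t/\tau)$ proves (a).

(b) The function $\chi$ is $3/4$ times the density of a sum of four independent uniform variables on $[-\frac14,\frac14]$. Since $\tau\le1$, on $[-\pi,\pi]$ we have
$$\chi(t/\tau)=\sum_{l\in\mathbb Z}c_le^{\mathrm ilt},\qquad c_l=\frac{3\tau}{8\pi}\operatorname{sinc}^4(l\tau/4)\ge0.$$
Evaluating this series and its second derivative at zero gives $\sum_lc_l=1$ and $\sum_lc_ll^2=12/\tau^2$. Taking $h$ to be this series proves (b), because $|\nu|\le1$. $\blacksquare$

## D Proof of Lemma 5

The recursion is a Galton–Watson tree with mean offspring $1/7$. It is finite almost surely and has $7/6$ nodes on average. A node with $q\le1$ uses an expected $O(d^2K^4/\delta^2)=O(K^{20})$ flips. Any other node uses one flip and $4^q\,\mathrm{poly}(q,K)$ operations, and this is summable against $p_q$.

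We prove $\|U\|_\infty\le r$ by induction on the height of the tree. The $\ell_\infty$ operator norm of $\hat H^{-1}$ is at most $2K\sqrt d\le K^2$. There are three cases.

- If $q=0$, then $\|U\|_\infty\le\frac87K^2\cdot4\delta=\frac{32}{35}r$.
- If $q=1$, then $\|U\|_\infty\le\frac{64}7K^2\cdot4d\delta\cdot r=\frac{256}{35}dr^2\le r$.
- If $q\ge2$, then $\|U\|_\infty\le\frac87\,8^qK^{q+3}r^q=\frac47\,r\,(8Kr)^{q-2}\le r$.

In particular, $\bar u=\mathbb EU$ exists and $\|\bar u\|_\infty\le r<1/K$. The children of the root are independent copies of $U$, and they are independent of $\tilde A_q$. Multilinearity gives
$$\hat H\bar u=\sum_{q\ge0}(\mathbb E\tilde A_q)[\bar u,\dots,\bar u].$$

Suppose that $\|\mu\|_\infty\le\delta$. By Lemma 4(a), $\mathbb E\tilde A_0=\mathbb EA_0$ and $\mathbb E\tilde A_1=\hat H+\mathbb EA_1$. Cancelling $\hat H\bar u$ and using (1), we find $\nabla\Phi(y+\bar u)=0$. The point $y+\bar u$ is interior to $\mathcal P$ and $\Phi$ is strictly concave, so $y+\bar u=x^*$. $\blacksquare$

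## E Proof of Proposition 7

For a permutation $\rho$ of $[n]$, let $v_i(S)=\mathbb I(\rho(i)\in S)$. Represent $tv_i$ by an oracle with $b_i=1$ that multiplies $v_i(S)$ by an independent Bernoulli($t$) variable. This is a valid report for $t\in[\frac12,1]$.

Let $\psi_\rho(t)$ be the expected welfare of the output, measured by the unscaled valuations $v_i$. The number of calls is bounded, so $\psi_\rho$ is a polynomial in $t$. Scaling all valuations does not change which lotteries are optimal, so $\psi_\rho$ is constant on $[\frac12,1]$. Hence $\psi_\rho(1)=\psi_\rho(0)$.

The value $\psi_\rho(0)$ is the welfare when every answer is zero, and in that case the allocation does not depend on $\rho$. Its average over $\rho$ is at most $1$, whereas the optimum is $n$. $\blacksquare$

## F Proof of Lemma 8

Set
$$\lambda_0=\frac{\varepsilon}{\kappa MN^2},\qquad \eta=\Bigl(N+\frac{4m}{\lambda_0}\Bigr)^{-2},\qquad K=\bigl\lceil48N^2m\,\eta^{-3/2}\bigr\rceil.$$
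These values satisfy $K\ge2MN$, $K\ge4/\lambda_0$ and $12N/K\le\eta\le\min\{\varepsilon,1/N\}$.

**(R1).** The mean of $f$ under $E^\circ$ is at least $1/(\kappa N)$. For public projects this uses $\sum_jv_i(\{j\})\ge v_i([m])$. Consequently,
$$\Phi(x)=(1-\varepsilon)\,\mathbb E_{E_x}f+\lambda\sum_{i,j}\sqrt{x_{ij}}\qquad\text{for some }\lambda\ge\lambda_0.$$
The first term is concave by Lemma 1. The second is $\lambda/4$-strongly concave in all $MN$ entries, and therefore also in the $d$ free coordinates.

The derivative of the first term along $e_{ij}-e_{i'j}$ has absolute value at most $c$ for auctions and at most $k$ for public projects. Both are at most $2m$. The square root has infinite slope at zero, so every entry of $x^*$ is positive. Given $(i,j)$, choose $i'$ with $x^*_{i'j}\ge1/N$. Stationarity gives
$$\frac{\lambda}{2\sqrt{x^*_{ij}}}\le\frac{\lambda\sqrt N}2+2m,$$
and hence $x^*_{ij}\ge\eta$.

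**(R2) and (R3).** Each $D_x(\omega)$ is a positive constant times a product of at most $m$ factors of the forms
$$x_{ij},\qquad 1-e^{-cx_{ij}},\qquad 1-\sum_i(1-e^{-cx_{ij}}),\qquad R(x),\qquad 1-R(x).$$
This gives (R3). On $\mathcal P_\eta$ these factors are at least $\eta$, $\eta/4$, $\varepsilon$, $1/N$ and $1-1/\sqrt2$, respectively. So each is at least $\eta/4$.

A complex perturbation with $\|u\|_\infty\le6/K$ moves each of the $MN$ entries by at most $\zeta=6N/K\le\eta/2$. All entries keep a positive real part, so the factors are holomorphic. Each exponential changes by at most $2\zeta$, and each square root by at most $\zeta/\sqrt\eta$. Every factor thus changes by at most
$$\frac{2N\zeta}{\sqrt\eta}\le\frac{\eta}{4m},$$
which is a relative change of at most $1/m$. Therefore $|L_\omega|\le(1+1/m)^m\le3$. $\blacksquare$

## G Details on finite precision

An implementation need not store real numbers. A coin of bias $z$ can be flipped by comparing $z$ with a uniform variable whose bits are drawn on demand. More than $s$ bits of $z$ are needed with probability $O(2^{-s})$.

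In this way, an estimate $z\in[-B,B]$ can be replaced by a random element of $\{-B,B\}$ with mean $z$. Doing so for each coordinate of each $U$, with $B=r$, preserves the means, bounds and independence used in Lemma 5. The required precision therefore does not grow along the recursion.

The factors in (3) have modulus at most one, so $s+O(\log(J+1))$ bits per factor give $s$ bits of the product. The $l^{-4}$ decay of the Fourier coefficients absorbs this logarithmic overhead. Finally, the pilot can be computed with rounded arithmetic, because Lemma 5 holds for every pilot and only the lower bound on $a$ depends on its accuracy.
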